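# Self-Correcting Bayesian Filtering via Test-time Trained Flow Matching with Bounded Rényi Error

Claude

*Autonomous unpublished manuscript*

## Abstract

Flow matching filters keep the posterior of a physical system in the weights of a generative model. Their accuracy is capped by the error of that model, and each update inherits earlier errors. We prove that test-time computation can remove both limits for known systems with invertible dynamics, Gaussian process noise and a positive likelihood.

We make three assumptions. Each true posterior, together with its noising path, is within Rényi divergence $\kappa$ (of order $1+\alpha$) of some $P$-bit flow model. Each observation moves the belief by at most $\kappa$ in the same divergence. A fitting routine minimizes the empirical loss up to $\kappa$. *The number $\kappa$ need not be small.* A filter trained entirely at test time then samples the posterior over $T$ steps within any expected total variation error $\varepsilon$. It revisits its stored weights, and its cost is polynomial in $P$, $e^\kappa$ and $(T/\varepsilon)^{1/\alpha}$. It needs no mixing, no locality, and no closure of the model class under Bayes' rule.

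For Gaussian models the fitting routine is explicit, so no optimization oracle is needed. Particle beliefs cannot be corrected in this way. In a black-box model, samples from beliefs that are accurate to a factor of two still leave a problem of cost $\Omega(2^T)$.

## 1 Introduction

Estimating a fluid or a plasma from sparse sensors requires tracking a high-dimensional posterior. Gaussian filters retain a bias however large the ensemble is. Particle filters are consistent, but can need exponentially many samples [1]. Localization avoids this cost under weak coupling [2].

Generative models offer a richer representation. In the Belief Flow Filter of Feng, Wang, Zhang and Wu [3], the belief is the weight vector of a flow matching model, updated by test-time training. They report large gains over particle-based generative filters, and bound the one-step operator error by the excess training loss under Lipschitz assumptions. Like other recent bounds [4, 5], this is informative when the learned model is nearly exact. Moreover, a recursive fit targets the Bayes update of the previous *approximate* belief. That target can leave the model class even when every true posterior stays close to it.

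Suppose that the network can only roughly represent the true posteriors. Can it still be used to compute them accurately? We show that it can. Flow weights supply a denoiser, which reverses the process noise, and a likelihood for each noising path. With these, the stored beliefs guide a backward particle system that estimates the density of the true filter without bias. Errors in the stored beliefs affect only the cost of this estimate. The next belief is then trained against the true posterior, so the approximation errors do not multiply.

The paper makes three contributions, all for the systems of Section 2.1.

1. **Correction and training.** A causal flow filter that covers the true trajectory within a factor $C$ at each step can be corrected at polynomial cost (Theorem 3.1). Under the three assumptions in the abstract, test-time training produces such a filter without offline data (Theorem 3.2, the main result).
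2. **Roughly Gaussian systems.** Suppose the posteriors are dominated by polynomial multiples of Gaussians with polynomially many bits, and each observation carries logarithmic Rényi information. Then filtering takes polynomially many operations in any dimension (Corollary 4.1).
3. **Weights versus particles.** With black-box likelihoods, the same approximate beliefs can be polynomially correctable when their densities are available, and exponentially hard to correct from samples (Theorem 4.2).

## 2 Background

### 2.1 Problem Setup

For $t=1,\dots,T$, the state $s_t\in\mathbb R^n$ and the observation $o_t$ follow
$$
z_0\sim p_0,\qquad s_t=F_t(z_{t-1}),\qquad o_t\sim g_t(\cdot\mid s_t),\qquad z_t=s_t+\sigma_t\xi_t. \tag{1}
$$
The $\xi_t$ are independent standard Gaussians and $\sigma_t\ge0$. Each $F_t$ is a $C^1$ diffeomorphism, such as the flow of a smooth vector field. The densities $p_0$ and $g_t$ are positive. Known actions, possibly chosen from past observations, are absorbed into $F_t$ and $g_t$.

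We can sample $p_0$ and evaluate $p_0$, $g_t$, $F_t$, $F_t^{-1}$ and $\Delta_t=|\det DF_t^{-1}|$. The belief is $b_t=p(s_t\mid o_{1:t})$, the propagated prior is $\bar b_t=p(s_t\mid o_{1:t-1})$, and $Z_t=p(o_{1:t})$. For $\alpha\in(0,1]$, the Rényi divergence is
$$
D_{1+\alpha}(b\|q)=\alpha^{-1}\log\mathbb E_b[(b/q)^\alpha].
$$
In particular, $b\le Cq$ implies $D_{1+\alpha}(b\|q)\le\log C$.

### 2.2 Neural Representation of Belief States

The flow matching interpolant $\tau s+(1-\tau)\xi$ [6] is a rescaling of $s+\varsigma\xi$, where $\varsigma=(1-\tau)/\tau$. Fix noise levels $0=\varsigma_0<\dots<\varsigma_L$ that include every $\sigma_t$. A *ladder* $y=(y^0,\dots,y^L)$ starts at $y^0=s$ and adds independent $\mathcal N(0,(\varsigma_l^2-\varsigma_{l-1}^2)I)$ increments. Let $\varphi(y)$ be the density of $y^{1:L}$ given $y^0$.

A velocity field $u_\theta$ defines the denoiser $m_\theta(x,\varsigma)=\tau x+(1-\tau)u_\theta(\tau x,\tau)$. Its stochastic sampler [7] draws $y^L$ from a fixed Gaussian, and then
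$$
y^{l-1}\sim\mathcal N\big(a_ly^l+(1-a_l)m_\theta(y^l,\varsigma_l),\ (\varsigma_l^2-\varsigma_{l-1}^2)I\big),\qquad a_l=\varsigma_{l-1}^2/\varsigma_l^2 .
$$
This gives an explicit density $Q_\theta(y)$. The loss $-\log Q_\theta(y)$ is a least-squares loss in $u_\theta$. Up to a constant, its average over the noising is a weighted conditional flow matching loss on the chosen flow times.

At time $t$, split a ladder as $y=(y^-,y^+)$. The upper part $y^+$ begins at the level $\sigma_t$, whose value we call $z$. Let $\varphi(y^+)$ be the noising density of the remaining upper levels given $z$.

A *belief model* is a positive density $Q$ on ladders for which we can evaluate $Q(y)$ and the marginal $Q(y^+)$, and can sample $Q(y^+)$ and $Q(y^-\mid y^+)$. Flow models qualify. So do Gaussians followed by noising, and finite mixtures of belief models.

### 2.3 Bayesian Filtering Update on Ladders

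Attach to the true state $s_t$ a ladder $Y_t$ that passes through the true $z_t$. The joint density of $(Y_t,o_{1:t})$ is
$$
\Gamma_t(y)=\gamma_{t-1}(F_t^{-1}y^0)\,\Delta_t(y^0)\,g_t(o_t\mid y^0)\,\varphi(y), \tag{2}
$$
where $\gamma_0=p_0$ and $\gamma_t$ is the $z$-marginal of $\Gamma_t$. The ladder posterior is $B_t=\Gamma_t/Z_t$. For a belief model $Q_t$, put
$$
R_t(y)=\frac{B_t(y)}{Q_t(y)},\qquad \psi_t(y^+)=\frac{Q_t(y^+)}{\varphi(y^+)} .
$$
Thus $\log R_t$ is the excess loss of $Q_t$ on one ladder. At time $0$, set $y^+=z_0$ and $\psi_0=p_0$.

Let $\Pi_t$ be the posterior of the trajectory $(z_0,Y_1,\dots,Y_t)$ given $o_{1:t}$. It has $b_t$ as a marginal, so total variation (TV) bounds for $\Pi_t$ also hold for the filter.

## 3 Test-time Correction and Training of Flow Matching Filters

### 3.1 Correction by a Backward Pass

**Algorithm 1 (backward pass from $y^+$ at time $t$).** Set $\mu_t=\delta_{y^+}$. For $r=t,\dots,1$, make $N$ conditionally independent *particle moves*:

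1. Draw $y_r^+\sim\mu_r$ and denoise it with $y_r^-\sim Q_r(\cdot\mid y_r^+)$.
2. Set $z_{r-1}=F_r^{-1}(y_r^0)$ and noise it upward to obtain $y_{r-1}^+$.
3. Assign the weight
$$
w_r=\frac{\psi_{r-1}(y_{r-1}^+)\,\Delta_r(y_r^0)\,g_r(o_r\mid y_r^0)\,\varphi(y_r)}{Q_r(y_r)} .
$$

Let $\bar w_r$ be the average weight, and let $\mu_{r-1}$ be the normalized weighted empirical law of the $y^+_{r-1}$. Return $W=\prod_r\bar w_r$ and the ancestral trajectory $X$ of one particle drawn from $\mu_0$.

The *corrected sampler* runs $M$ passes from independent draws $y^+\sim Q_t$. It returns one of their trajectories, chosen with probability proportional to $W$. Write $\hat\Pi_t$ for its law given the observations and the models.

**Theorem 3.1 (Correction).** Let $Q_1,\dots,Q_T$ be belief models for (1). Let $Q_t$ depend only on $o_{1:t}$ and on randomness independent of the system. Suppose that $C\ge1$ and
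$$
\Pr\Big(\max_{t\le T}R_t(Y_t)>C\Big)\le\delta .
$$
For every $\varepsilon\in(0,1)$ and $t\le T$, the corrected sampler achieves $\mathbb E\,\mathrm{TV}(\hat\Pi_t,\Pi_t)\le\delta+\varepsilon$ with $O(C^2T^6/\varepsilon^3)$ particle moves.

The proof is in Appendix C. The factor $C$ is incurred at each of the $T$ steps, yet the cost contains no $C^T$.

### 3.2 Learning the Beliefs at Test Time

Ordinary training controls an average loss, whereas Theorem 3.1 needs the model to cover almost every sample. We close this gap by locating the poorly covered samples and refitting on them.

Locating them requires the filter density. Let $\hat\gamma_t(z)$ be the average of $\psi_t(y^+)W$ over $K$ backward passes, each started from its own noising $y^+$ of $z$. This estimate is unbiased for $\gamma_t(z)$. At time $0$, we use $Q_0=p_0$, $W=1$ and $\hat\gamma_0=p_0$.

**Algorithm 2 (test-time training on receiving $o_t$).**

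1. *Sample.* Run $M'$ backward passes at time $t-1$ from independent draws $y^+\sim Q_{t-1}$. Extend each trajectory by $s_t=F_t(z_{t-1})$ and a fresh ladder, and multiply its weight by $g_t(o_t\mid s_t)$. Select one trajectory in proportion to these weights and keep its last ladder. Repeat independently to obtain a pool of $m$ ladders.
2. *Score.* Give each ladder $y$ in the pool a score $d$, by evaluating (2) with a fresh estimate $\hat\gamma_{t-1}$ in place of $\gamma_{t-1}$.
3. *Fit and peel.* For $j=1,\dots,J$, fit $\theta_j$ to the current pool. Then delete the half of the pool with the smallest values of $d/Q_{\theta_j}(y)$.
4. *Store.* Set $Q_t=J^{-1}\sum_jQ_{\theta_j}$.

**Theorem 3.2 (Test-time training).** Let $\{Q_\theta:\theta\in\Theta\}$ be belief models for (1), with $|\Theta|\le2^P$ for an integer $P\ge1$. Let $\alpha\in(0,1]$ and $\kappa\ge0$ be given. Suppose that with probability at least $1-\delta$ over the observations, for all $t\le T$,

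- **(A1)** $\min_\theta D_{1+\alpha}(B_t\|Q_\theta)\le\kappa$;
- **(A2)** $D_{1+\alpha}(b_t\|\bar b_t)\le\kappa$.

Suppose also that

- **(A3)** on any pool, the fitting routine returns a $\theta\in\Theta$ whose average loss is within $\kappa$ of the minimum.

For every $\varepsilon\in(0,1)$, Algorithm 2 followed by the corrected sampler achieves
$$
\mathbb E\,\mathrm{TV}(\hat\Pi_t,\Pi_t)\le\delta+\varepsilon\qquad\text{for all }t\le T .
$$
It makes $O(T\log(2T/\varepsilon))$ calls to the fitting routine. It evaluates or samples the system and the belief models at most
$$
P^2\big(e^\kappa(2T/\varepsilon)^{1/\alpha}\big)^{O(1)}
$$
times, where the exponent is an absolute constant.

Appendix D gives the parameters and the proof. For fixed $\alpha$, constant or logarithmic $\kappa$ gives polynomial cost. The state dimension enters only through $P$, $\kappa$ and the cost of one call. Assumption (A1) concerns the true posteriors alone, and the class $\Theta$ does not have to grow as $\varepsilon\to0$.

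**Remark 3.1 (Sparse sensors).** Let $o_t$ be a scalar measurement with additive $\mathcal N(0,\sigma_o^2)$ noise and $\operatorname{Var}(o_t)\le v$. Then (A2) holds for all $t$ with probability at least $1-\delta$, with $e^\kappa=(\sqrt v/\sigma_o)(2T/\delta)^{3/2}$.

Indeed, Chebyshev's inequality gives $\Pr(p(o_t\mid o_{<t})<x)\le v/a^2+2ax$ for all $a,x>0$. Take $\beta=\delta/(2T)$, $a=\sqrt{v/\beta}$ and $x=\beta/(2a)$, and use $g_t\le1/(\sqrt{2\pi}\sigma_o)$.

Sensors with independent noises can be assimilated one at a time, through steps with identity dynamics and no process noise. Assumption (A1) must then hold at those steps too.

## 4 Results

We ask three further questions. When can the fitting oracle be removed? Would particles serve as well as weights? Could the Rényi assumptions be replaced by bounds on the average loss? The proofs are in Appendix E.

### 4.1 Roughly Gaussian Posteriors

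**Corollary 4.1.** Consider system (1), and let $p\ge1$. Suppose that with probability at least $1-\delta$, for every $t\le T$, (A2) holds and $D_{1+\alpha}(b_t\|\mathcal N(\mu,\Sigma))\le\kappa$ for some unknown $\mu,\Sigma$ with $|\mu|\le2^p$ and $2^{-p}I\preceq\Sigma\preceq2^pI$.

Then each $\Pi_t$ can be sampled with expected TV error at most $\delta+\varepsilon$. The number of system evaluations, random draws and standard matrix operations is polynomial in $n$, $p$, $e^\kappa$ and $(2T/\varepsilon)^{1/\alpha}$.

Such posteriors may be multimodal and far from every Gaussian in total variation. For comparison, the near-Gaussian theory of the ensemble Kalman filter [8] gives an error bound proportional to the deviation from Gaussianity. Here that deviation affects only the running time.

### 4.2 Weights versus Particles

**Theorem 4.2.** For every $T$ there is a family of systems (1), with approximate beliefs $q_1,\dots,q_T$, such that on every observation sequence
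$$
\tfrac12q_t\le b_t\le\tfrac32q_t,\qquad b_t\le2\bar b_t .
$$
The systems share a known prior and known dynamics. Consider any algorithm that receives $o_{1:T}$, evaluates the likelihoods as black boxes, and draws samples from the $q_t$. If it uses at most $2^T/10$ evaluations and samples, then on some system in the family its output has expected TV distance at least $1/8$ from $b_T$.

If the same $q_t$ can also be evaluated, they are belief models with $L=0$. Theorem 3.1 then gives error $\varepsilon$ at cost $O(T^6/\varepsilon^3)$. In this precise sense, a stored model carries usable information that its samples lack.

### 4.3 Computation Cost

**Proposition 4.3.** Let $0<\varepsilon\le1/4$ and let $H\ge1/(2\varepsilon)$ be an integer. There is a family of one-step problems with known prior $q=\bar b_1$ such that
$$
\mathrm{KL}(b_1\|q)\le2\varepsilon\log H,\qquad D_{1+\alpha}(b_1\|q)\le\alpha^{-1}\log\big(1+8\varepsilon(2\varepsilon H)^\alpha\big),
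$$
on which expected TV error $\varepsilon$ requires at least $\varepsilon H-1$ black-box likelihood evaluations in the worst case.

Take $\Theta$ to consist of the noised prior. The proposition then shows that powers of $e^\kappa$ and of $\varepsilon^{-1/\alpha}$ are unavoidable in Theorem 3.2. It also shows that replacing (A1) and (A2) by $\mathrm{KL}\le1$ would force a cost exponential in $1/\varepsilon$.

## 5 Conclusion

For the systems (1), a flow model that roughly represents the true posteriors is enough to compute them to any accuracy, provided it can be roughly fitted and each observation carries limited information. The stored weights make the true filter density accessible, which prevents training errors from compounding. In the black-box setting, samples of the same quality do not suffice.

## References

[1] C. Snyder, T. Bengtsson, P. Bickel, J. Anderson. Obstacles to high-dimensional particle filtering. *Mon. Weather Rev.*, 2008.

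[2] P. Rebeschini, R. van Handel. Can local particle filters beat the curse of dimensionality? *Ann. Appl. Probab.*, 2015.

[3] R. Feng, C. Wang, T. Zhang, T. Wu. Bayesian filtering in physical systems via test-time trained flow matching. arXiv:2609.23383.

[4] H. Chen, A. Thiéry. Improving ensemble filters with flow matching. arXiv:2609.28015.

[5] Z. Li, Y. Zhao, M. Li. Ensemble controlled-flow filtering for implicit data assimilation. arXiv:2607.12975.

[6] Y. Lipman et al. Flow matching for generative modeling. *ICLR*, 2023.

[7] J. Ho, A. Jain, P. Abbeel. Denoising diffusion probabilistic models. *NeurIPS*, 2020.

[8] J. Carrillo, F. Hoffmann, A. Stuart, U. Vaes. The mean-field ensemble Kalman filter: near-Gaussian setting. *SIAM J. Numer. Anal.*, 2024.

[9] A. Sinclair, M. Jerrum. Approximate counting, uniform generation and rapidly mixing Markov chains. *Inf. Comput.*, 1989.

[10] D. Rohatgi et al. Taming imperfect process verifiers: a sampling perspective on backtracking. Preprint, 2025.

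[11] N. Golowich et al. Reject, resample, repeat: understanding parallel reasoning in language model inference. Preprint, 2026.

[12] M. Jerrum, A. Sinclair, E. Vigoda. A polynomial-time approximation algorithm for the permanent of a matrix with nonnegative entries. *J. ACM*, 2004.

[13] M. Arenas, L. Croquevielle, R. Jayaram, C. Riveros. #NFA admits an FPRAS. *J. ACM*, 2021.

[14] M. Briers, A. Doucet, S. Maskell. Smoothing algorithms for state-space models. *Ann. Inst. Stat. Math.*, 2010.

[15] C. Andrieu, A. Doucet, R. Holenstein. Particle Markov chain Monte Carlo methods. *JRSS B*, 2010.

[16] C. Andrieu, A. Lee, M. Vihola. Uniform ergodicity of the iterated conditional SMC and geometric ergodicity of particle Gibbs samplers. *Bernoulli*, 2018.

[17] J. Heng, A. Bishop, G. Deligiannidis, A. Doucet. Controlled sequential Monte Carlo. *Ann. Statist.*, 2020.

[18] I. Tolstikhin et al. AdaGAN: boosting generative models. *NeurIPS*, 2017.

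[19] X.-H. Zhou, J. Han. Ensemble generative filtering for sequential data assimilation in dynamical systems. arXiv:2609.14078.

[20] C. Nagda et al. Generative model proposal based particle filtering for data assimilation. arXiv:2607.01012.

[21] T. Cui, X. Feng, C. Pei, X. Wan, T. Zhou. Amortized filtering and smoothing with conditional normalizing flows. arXiv:2604.07169.

## Appendix A. Related Works

**Boosting rough approximations.** Sinclair and Jerrum [9] showed that polynomial-factor approximations of self-reducible counts yield accurate samplers. Recent work develops this principle for backtracking and sequential Monte Carlo with imperfect value functions [10, 11]. Theorem 3.1 belongs to this line. Its particular feature is a one-sided hypothesis on the filtering distributions only, evaluated at the true trajectory.

Those results take the guides as given, whereas Theorem 3.2 learns them from a misspecified class. Using earlier estimates to generate samples for the next stage is inspired by the algorithms for the permanent [12] and for counting the words accepted by an automaton [13]. There the estimates form tables of polynomial size. Here they are densities on $\mathbb R^n$.

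**Sequential Monte Carlo.** Backward particle filters with approximate marginals are used in two-filter smoothing [14]. The planted-particle identity in Lemma C.1 is from [15], and our expansion of its expectation follows [16]. Controlled sequential Monte Carlo [17] also learns guides from its own samples. We know of no earlier polynomial guarantee that starts without guides, allows a non-vanishing approximation error, and assumes no stability.

**Generative filters.** Generative models have been combined with likelihood reweighting [19], used as forward proposals [20], and used for backward smoothing [21]. Refitting a mixture to poorly covered data is the idea behind AdaGAN [18].

## Appendix B. Limitations, Discussion and Future Work

**Cost.** The algorithm revisits all stored weights, so its cost per observation grows with the horizon. The exponents are large and have not been optimized.

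**Assumptions.** The number $\kappa$ is a total error in nats, not an error per coordinate. For general neural networks, (A3) is an oracle assumption. The system must be known.

**Relation to the Belief Flow Filter.** We use the stochastic sampler of the velocity field. Theorem 3.1 applies to any causal weight update that satisfies its hypothesis, including a learned gradient step as in [3]. Theorem 3.2 uses refitting. Whether one amortized gradient step can replace the refit remains open.

## Appendix C. Proof of Theorem 3.1

Let $\mathcal F_t$ be generated by $o_{1:t}$ and the randomness used to construct $Q_1,\dots,Q_t$. Given $\mathcal F_t$, the true trajectory has law $\Pi_t$. Statements about subroutines are conditional on $\mathcal F_t$. Define
$$
R_r^+(y^+)=\frac{B_r(y^+)}{Q_r(y^+)},\qquad \Lambda_r(y^+)=Z_rR_r^+(y^+)=\frac{\gamma_r(z)}{\psi_r(y^+)},\qquad\Lambda_0=1 .
$$

Let $\mathsf H_r$ be the Markov kernel that makes a particle move with the true denoiser $B_r(y^-\mid y^+)$. Given the past observations, the future depends on the past trajectory only through $z_r$. Hence $\Pi_t$ is generated by drawing $Y_t^+\sim B_t$ and applying $\mathsf H_t,\dots,\mathsf H_1$. By (2),
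$$
w_r\,\Lambda_{r-1}(y_{r-1}^+)=Z_rR_r(y_r). \tag{3}
$$
Multiplying by the proposal density shows that, for any function $f\ge0$ of one move from $y^+$,
$$
\mathbb E\big[w_r\Lambda_{r-1}(y^+_{r-1})f\big]=\Lambda_r(y^+)\,\mathsf H_rf(y^+). \tag{4}
$$

**The good set.** Put
$$
D=8T^2/\varepsilon,\qquad N=\lceil TCD\rceil,\qquad V=eCD,\qquad M=\lceil4V/\varepsilon\rceil .
$$
For $r\le k$, let $\rho_{r,k}=\mathsf H_k\cdots\mathsf H_{r+1}(1/R_r^+)$, a function of $y_k^+$. Let $G_t$ be the set of trajectories with $R_r(y_r)\le C$ for all $r\le t$ and
$$
R_r^+(y_r^+)\le D\,R_r(y_r),\qquad\rho_{r,k}(y_k^+)\le D\qquad(1\le r\le k\le t). \tag{5}
$$
We also write $G_t$ for the event that the true trajectory lies in this set. The event $G_0$ is certain.

Because $Q_r$ is $\mathcal F_r$-measurable and normalized,
$$
\mathbb E\frac{R_r^+(Y_r^+)}{R_r(Y_r)}=\mathbb E\frac{Q_r(Y_r^-\mid Y_r^+)}{B_r(Y_r^-\mid Y_r^+)}=1,\qquad
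\mathbb E\rho_{r,k}(Y_k^+)=\mathbb E\frac{Q_r(Y_r^+)}{B_r(Y_r^+)}=1 .
$$
The second identity averages over future observations, and this is where causality matters. There are at most $2T^2$ conditions in (5). By Markov's inequality,
$$
\Pr(\text{(5) fails for }t=T)\le\varepsilon/4. \tag{6}
$$

Call a random pair $(W,X)$ with $W>0$ a *weighted draw for $(\Pi,Z)$* if $\mathbb E[Wf(X)]=Z\,\Pi(f)$ for all $f\ge0$. Call it *$V$-bounded on $G$* if also $\mathbb E[W^2f(X)]\le VZ^2\,\Pi(f)$ for all $f\ge0$ vanishing outside $G$.

**Lemma C.1.** A backward pass from $y^+$ is a weighted draw for $(\Pi_t(\cdot\mid y^+),\Lambda_t(y^+))$, and it is $e$-bounded on $G_t$.

*Proof.* Given a trajectory $Y$, define a *planted pass* by forcing one particle to follow $Y$. The other $N-1$ particles move as usual and may choose it as a parent. Let $W^*$ be the resulting product of average weights. Then
$$
\mathbb E[W\,h(X,W)]=\Lambda_t(y^+)\,\mathbb E[h(Y,W^*)],\qquad Y\sim\Pi_t(\cdot\mid y^+), \tag{7}
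$$
for all $h\ge0$.

To verify this, write down the joint density of all particles and all selected indices. The returned lineage is selected at stage $r$ with probability $w_r/(N\bar w_r)$. Multiplication by $W$ cancels every $\bar w_r$. By (4), the proposal densities of the lineage times $\prod_rw_r$ equal $\Lambda_t(y^+)\Pi_t(\cdot\mid y^+)$. The remaining factors are those of the planted pass. Summing over the $N^t$ index sequences gives (7). Taking $h$ independent of $W$ proves the first claim.

Now fix $Y$. We show by induction that, in the planted pass,
$$
\mathbb E\Big[\prod_{k\le r}\bar w_k\ \Big|\ \mu_r\Big]=\mu_r(\Lambda_rf_r),
$$
where $f_0=1$, $U_r=f_r(Y_r^+)$, and
$$
f_r=\Big(1-\frac1N\Big)\mathsf H_rf_{r-1}+\frac{R_r(Y_r)\,U_{r-1}}{N}\cdot\frac1{R_r^+}. \tag{8}
$$
The quantity $\bar w_r\,\mu_{r-1}(\Lambda_{r-1}f_{r-1})$ is the average of $w_r\Lambda_{r-1}f_{r-1}$ over the $N$ particles. By (4), each free particle contributes $\mu_r(\Lambda_r\mathsf H_rf_{r-1})$ in expectation. By (3), the planted particle contributes $Z_rR_r(Y_r)U_{r-1}$. Since $\mu_r(\Lambda_r/R_r^+)=Z_r$, this proves the induction step.

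Unrolling (8), for $Y\in G_t$ and $k\le t$, gives
$$
U_k\le1+\frac1N\sum_{r\le k}R_r(Y_r)\,\rho_{r,k}(Y_k^+)\,U_{r-1}\le1+\frac{CD}N\sum_{r\le k}U_{r-1}.
$$
Hence $U_t\le(1+CD/N)^t\le e$. Since $\mathbb E[W^*\mid Y]=\Lambda_t(y^+)U_t$, the second claim follows from (7) with $h=Wf$. ∎

Averaging Lemma C.1 over the starting point gives two facts.

- **(F1)** A pass from $y^+\sim Q_t$ is a weighted draw for $(\Pi_t,Z_t)$. It is $V$-bounded on $G_t$, because $R_t^+\le CD$ there.
- **(F2)** A pass from a noising $y^+$ of $z$, with weight $\psi_t(y^+)W$, is a weighted draw for $(\Pi_t(\cdot\mid z_t=z),\gamma_t(z))$. It is $e$-bounded on $G_t$.

**Lemma C.2.** Take $M$ independent copies of a weighted draw for $(\Pi,Z)$ that is $V$-bounded on $G$. Let $\bar W$ be their average weight, and select $\hat X$ in proportion to the weights. Then:

- **(a)** $\mathbb Ef(\hat X)\ge\frac{M}{M+V}\Pi(f)$ for all $f\ge0$ vanishing outside $G$.
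- **(b)** $\mathbb E[\bar Wf(\hat X)]=Z\,\Pi(f)$ for all $f\ge0$.
- **(c)** $\Pr(\bar W<Z\,\Pi(G)/2)\le4V/(M\,\Pi(G))$.

*Proof.* Part (b) follows from the selection rule.

For (a), we may assume that $f$ is bounded. By symmetry, $\mathbb Ef(\hat X)=\mathbb E[W_1f(X_1)/\bar W]$. By Cauchy–Schwarz, this is at least
$$
\frac{(\mathbb E[W_1f(X_1)])^2}{\mathbb E[W_1f(X_1)\bar W]}.
$$
The denominator is at most $Z^2\Pi(f)(V+M-1)/M$.

For (c), apply Chebyshev's inequality to the variables $W_i\mathbf 1_G(X_i)/Z$. They have mean $\Pi(G)$ and variance at most $V\Pi(G)$. ∎

By (F1) and Lemma C.2(a), $\mathrm{TV}(\hat\Pi_t,\Pi_t)\le\Pi_t(G_t^c)+V/M$. Therefore
$$
\mathbb E\,\mathrm{TV}(\hat\Pi_t,\Pi_t)\le\Pr(G_T^c)+\varepsilon/4. \tag{9}
$$
The hypothesis and (6) give $\Pr(G_T^c)\le\delta+\varepsilon/4$. The number of moves is at most $MNT=O(C^2T^6/\varepsilon^3)$. ∎

## Appendix D. Proof of Theorem 3.2

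**Parameters.** Set $J=\lceil\log_2(32T/\varepsilon)\rceil$, $\eta=2^{-J}$, and
$$
\lambda=2\kappa+\frac1\alpha\log\frac4{\eta^3}+\log\frac8{\eta^2}+1,\qquad A=\frac{4e^{4\lambda}}{\eta^2},\qquad C=\frac{2AJ}\eta .
$$
Define $D,N,V,M$ and $G_t$ as in Appendix C, with this $C$. Put
$$
V'=Ve^\kappa\eta^{-1/\alpha},\qquad m=\frac{4J(P+1)}\eta,\qquad K=\Big\lceil\frac{4e}\eta\Big\rceil,\qquad M'=\Big\lceil\frac{4mV'}{\eta^2}\Big\rceil .
$$

Let $\Omega_t$ be the event that (A1) and (A2) hold at time $t$. We prove
$$
\Pr\big(G_{t-1}\cap\Omega_t\cap\{R_t(Y_t)>C\}\big)\le15\eta. \tag{10}
$$
The same $C$ appears in $G_{t-1}$ and in the conclusion. This is possible because the quality of the earlier models affects the sample sizes $N$ and $M'$, but not the constant $A$.

**Step 1: the law of the training samples.** Let
$$
I_t=b_t(s_t)/\bar b_t(s_t)=g_t(o_t\mid s_t)Z_{t-1}/Z_t,\qquad E_t=G_{t-1}\cap\{I_t\le e^\kappa\eta^{-1/\alpha}\}.
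$$
By (A2) and Markov's inequality, replacing $G_{t-1}$ by $E_t$ in (10) loses probability at most $\eta$. Also $\Pr(E_t\cap\{\Pi_t(E_t)<\eta\})\le\eta$. At a total cost of $2\eta$, we may therefore fix $o_{1:t}$ and $Q_1,\dots,Q_{t-1}$ such that $\Omega_t$ holds and $\Pi_t(E_t)\ge\eta$.

By (F1), each extended pass in Algorithm 2 is a weighted draw for $(\Pi_t,Z_t)$. Its second moment against any $f\ge0$ supported on $G_{t-1}$ is at most $VZ_t^2\,\Pi_t(I_tf)$. It is therefore $V'$-bounded on $E_t$.

Call a pool sample *regular* if its $M'$ weights have average at least $\eta Z_t/2$. By Lemma C.2(c), a sample is irregular with probability at most $\eta/m$.

Let $\nu$ be the law of a scored sample $(y,d)$, conditioned on being regular. By Lemma C.2(b), its $y$-marginal is at most $(4/\eta)B_t$. The scores use fresh randomness, so (F2) gives $\mathbb E_\nu[d\mid y]=\Gamma_t(y)$. At a further cost of $\eta$, we may couple the pool to $m$ independent draws from $\nu$.

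**Step 2: four properties of the pool.** Write $R_\theta=B_t/Q_\theta$, and let $\theta^*$ satisfy (A1). Let $\operatorname{avg}$ denote the average over the initial pool. For $\boldsymbol\theta\in\Theta^J$, define the uncovered set
$$
\mathcal U(\boldsymbol\theta)=\{(y,d):d>AZ_t\max_jQ_{\theta_j}(y)\}.
$$
Each of the following fails with probability at most $\eta$.

- **(i)** $\operatorname{avg}R_{\theta^*}^\alpha\le4e^{\alpha\kappa}/\eta^2$.
- **(ii)** $\operatorname{avg}\,(d/\Gamma_t)\le1/\eta$.
- **(iii)** $\operatorname{avg}\log^+\!\big(\eta^2/(8R_\theta)\big)\le\eta$ for every $\theta\in\Theta$.
- **(iv)** For every $\boldsymbol\theta$, if $\mathcal U(\boldsymbol\theta)$ contains at most $\eta m$ pool samples, then $\nu(\mathcal U(\boldsymbol\theta))\le2\eta$.

Properties (i) and (ii) follow from Markov's inequality.

For (iii), note that $\mathbb E_\nu[1/R_\theta]\le4/\eta$. The exponential of each summand thus has mean at most $1+\eta/2$. Exponential Markov and a union bound give failure probability at most $2^Pe^{-\eta m/2}\le\eta$.

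For (iv), the multiplicative Chernoff bound and a union bound give failure probability at most $2^{PJ}e^{-\eta m/4}\le\eta$.

**Step 3: every deleted sample is covered.** Assume (i)–(iv). The pool $S_j$ in round $j$ has at least $\eta m$ elements. By (i), Jensen's inequality and (A3),
$$
\operatorname{avg}_{S_j}\log R_{\theta_j}\le\operatorname{avg}_{S_j}\log R_{\theta^*}+\kappa\le2\kappa+\alpha^{-1}\log(4/\eta^3).
$$
By (iii), $\operatorname{avg}_{S_j}\log^+(1/R_{\theta_j})\le\log(8/\eta^2)+1$. Adding the two bounds gives $\operatorname{avg}_{S_j}\log^+R_{\theta_j}\le\lambda$.

Hence at least three quarters of $S_j$ has $R_{\theta_j}\le e^{4\lambda}$. By (ii), at least three quarters has $d/\Gamma_t\le4/\eta^2$. So at least half of $S_j$ satisfies
$$
\frac d{Q_{\theta_j}}=\frac d{\Gamma_t}\,Z_tR_{\theta_j}\le AZ_t .
$$
The algorithm deletes the half with the smallest ratios, so every deleted sample satisfies this bound. After $J$ rounds, $\eta m$ samples remain. By (iv), the uncovered set $\mathcal U$ of the fitted tuple has $\nu(\mathcal U)\le2\eta$.

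**Step 4: the true ladder is covered.** For the analysis only, give $Y_t$ a score $d^*$ using fresh randomness.

A fresh scored output of the sampling step lies in $\mathcal U$ with probability at most $2\eta+\eta/m\le3\eta$. Since $M'\ge V'$, Lemma C.2(a) shows that the law of its trajectory dominates $\frac12\Pi_t$ on $E_t$. Consequently,
$$
\Pr\big(E_t\cap\{(Y_t,d^*)\in\mathcal U\}\mid\mathcal F_t\big)\le6\eta .
$$

It remains to control underestimation by the score. We now average over the observations again. We have $d^*/\Gamma_t(Y_t)=\hat\gamma_{t-1}(z_{t-1})/\gamma_{t-1}(z_{t-1})$.

Let $\pi=\Pr(G_{t-1}\mid z_{t-1},\mathcal F_{t-1})$. Given $(z_{t-1},\mathcal F_{t-1})$, this ratio is independent of $G_{t-1}$. By (F2) and Lemma C.2(c), it falls below $\pi/2$ with conditional probability at most $4e/(K\pi)$. Therefore
$$
\Pr\big(G_{t-1}\cap\{d^*<\eta\,\Gamma_t(Y_t)/2\}\big)\le\mathbb E[\pi\mathbf 1_{\pi<\eta}]+4e/K\le2\eta .
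$$

Outside these exceptional events,
$$
\tfrac\eta2\,\Gamma_t(Y_t)\le d^*\le AZ_t\max_jQ_{\theta_j}(Y_t)\le AZ_tJ\,Q_t(Y_t),
$$
which gives $R_t(Y_t)\le C$. The exceptional probabilities sum to at most $(2+1+4+6+2)\eta$. This proves (10).

**Step 5: summation.** Suppose that (5) and every $\Omega_t$ hold, but $G_T$ fails. At the first $t$ with $R_t(Y_t)>C$, the event in (10) occurs. Thus
$$
\Pr(G_T^c)\le\delta+\varepsilon/4+15T\eta .
$$
By (9), the expected TV error is at most $\delta+31\varepsilon/32$.

Each time step uses $J$ fits and at most $m(M'+K)+M$ backward passes. A pass makes at most $NT$ moves, and each move uses $O(J)$ evaluations. Substituting the parameters gives the stated cost. ∎

## Appendix E. Proofs for Section 4

### E.1 Proof of Corollary 4.1

We may assume $\kappa\ge1$. Use the noise levels $\{0,\sigma_1,\dots,\sigma_T\}$ and the models $Q(y)=q(y^0)\varphi(y)$ with $q$ Gaussian. All their marginals and conditionals are Gaussian, and $B_t/Q=b_t/q$.

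Appendix D uses (A3) only to compare the fitted model with one density that satisfies the bound in (A1). That density need not belong to $\Theta$. We use the Gaussian $q^*$ from the hypothesis.

To fit a pool, take its empirical mean $\mu$, and let $\Sigma$ be its empirical covariance with eigenvalues clipped to $[2^{-p},2^p]$. This maximizes the likelihood over all Gaussians with covariance in that range, so its loss is at most that of $q^*$.

Round the entries of $\mu$ and of $(1+\frac3{4n})\Sigma$ to a grid of mesh $2^{-p}/(4n^2)$. The result $(\mu',\Sigma')$ satisfies
$$
\big(1+\tfrac1{2n}\big)\Sigma\preceq\Sigma'\preceq\big(1+\tfrac1n\big)\Sigma,\qquad|\mu-\mu'|^2\le2^{-p}/(2n).
$$
Completing the square gives
$$
\sup_s\log\frac{\mathcal N(s;\mu,\Sigma)}{\mathcal N(s;\mu',\Sigma')}=\frac12\log\frac{\det\Sigma'}{\det\Sigma}+\frac12(\mu-\mu')^\top(\Sigma'-\Sigma)^{-1}(\mu-\mu')\le1 .
$$
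Rounding therefore increases the loss by at most $1$.

Let $\Theta$ consist of the possible outputs when $|\mu|\le\varrho$, and return a fixed member otherwise. Then $P=O(n^2(p+\log n)+n\log\varrho)$. By Hölder's and Markov's inequalities,
$$
b_t(|s|>\varrho)\le\big(e^\kappa(4^p+n2^p)/\varrho^2\big)^{\alpha/(1+\alpha)} .
$$
A pool drawn from $\nu$ leaves this ball with probability at most $(4m/\eta)\,b_t(|s|>\varrho)$. Since $m$ grows only logarithmically in $\varrho$, this probability is at most $\eta$ for a radius with polynomially bounded $\log\varrho$. This adds $T\eta\le\varepsilon/32$ to the final bound of Appendix D. ∎

### E.2 Proof of Theorem 4.2

**Construction.** Let the state be a static standard Gaussian on $\mathbb R$, with sign $\beta$. Divide each half-line into $H$ cells of equal probability, where $H$ is a large multiple of $2^{T+1}$.

Choose independent uniform signs $\chi'(a)$ for $a\in\{\pm1\}^{T-1}$. For $h\in\{\pm1\}^T$, put $\chi(h)=h_T\chi'(h_{1:T-1})$. On side $\beta$, label the cells uniformly at random so that a fraction $2^{-T}(1+\beta\chi(h)/2)$ receives the label $h$. Sensor $t$ reports the bit $h_t$ of the true cell, flipped with probability $1/(100T)$.

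Under the prior, $h$ is uniform and $\Pr(\beta=\chi(h)\mid h)=3/4$. Hence $o=o_{1:T}$ is uniform on every system in the family, and $b_t\le2\bar b_t$. Also $\Pr(h=o\mid o)\ge0.99$, so
$$
b_T(\beta=\chi(o))\ge0.74 .
$$

Define $q_t=b_t/(1+\beta\chi(h)/2)$. This is a probability density with the required ratio bounds. Under $q_t$, the sign $\beta$ is uniform and independent of $h$, and the law of $h$ depends only on the observations.

**Indistinguishability.** Strengthen the algorithm by revealing the full label of every cell that it queries or receives as a sample. Let $H\to\infty$. Uniformly over algorithms within the budget, the transcript approaches the following one in total variation.

- Each sample lies in a fresh uniformly random cell, with $(\beta,h)$ distributed as under $q_t$. This law does not depend on $\chi'$.
- Each query to a previously unseen cell on side $\beta$ returns an independent label with probabilities $2^{-T}(1+\beta\chi(h)/2)$.

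Fix $o$ and every sign except $\chi'(o_{1:T-1})$. The transcripts for the two values of this sign can be coupled until a query to an unseen cell returns the prefix $o_{1:T-1}$. Each such query does so with probability $2^{1-T}$, so the coupling fails with probability at most $0.2$.

The sign of the output therefore equals $\chi(o)$ with probability at most $0.6+o(1)$. The expected TV error, averaged over the family, is at least $0.14-o(1)$. This exceeds $1/8$ for large $H$. ∎

### E.3 Proof of Proposition 4.3

Let $q$ be the standard Gaussian on $\mathbb R$. Divide the line into $H$ cells of equal probability and label them by a uniformly random permutation. The sensor reports the label of the true cell with probability $2\varepsilon$, and a uniform label otherwise.

Let $c$ be the cell whose label is observed. The posterior is $(1-2\varepsilon)q+2\varepsilon\,q(\cdot\mid c)$, and convexity gives the KL bound.

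On $c$, the posterior mass is at most $4\varepsilon$ and the density ratio is at most $4\varepsilon H$. Elsewhere the ratio is at most $1$. This gives the Rényi bound.

An algorithm that makes $k$ likelihood evaluations outputs a point of $c$ with probability at most $(k+1)/H$, averaged over the permutation. Since $b_1(c)\ge2\varepsilon$, expected TV error at most $\varepsilon$ forces $k\ge\varepsilon H-1$. ∎
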